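# A Short Proof of Asymptotic Normality for the Incremental Value of Biomarkers Under Model Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

The value that a new biomarker adds to an established panel is often measured by the gain in sensitivity at a fixed specificity. Ganguly and Huang (2025) base a two-stage test of this gain on a central limit theorem for its empirical estimator. Each panel is combined through a logistic working model, possibly misspecified, that is fitted to the same case-control sample. Existing arguments for such results rest on stochastic equicontinuity of an empirical process. We give a short, complete proof whose probabilistic tools are Markov's inequality, the law of large numbers and the classical central limit theorem. We round the fitted coefficients to a fine lattice, on which a union bound suffices. One monotonicity argument then handles both the rounding error and the estimated threshold. We also make explicit the regularity that the original theorem leaves implicit, and obtain the joint distribution required by the two-stage test.

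## 1 Introduction

A screening test for cancer must keep false positives rare. A biomarker panel is therefore often judged by $ROC(t)$, its sensitivity at false positive fraction $t$, and a new marker by how much it raises this quantity. In practice, one sample is used to fit the marker combination, to choose the threshold and to count the cases detected. The indicators being counted are then dependent, and they are discontinuous in the fitted coefficients.

For a score fixed in advance, the limit theory of the empirical ROC curve was developed by Hsieh and Turnbull (1996), and its sequential version by Koopmeiners and Feng (2011). Qin and Zhang (2003, 2010) studied estimation under a correctly specified logistic model. Ganguly and Huang (2025) allow misspecification. Their main result, Theorem 2, states that the estimated difference in $ROC(t)$ between a full and a restricted panel is asymptotically normal. Their proof splits the error for each panel into four terms. It invokes equicontinuity and a Bahadur representation at the estimated coefficients, and proves neither.

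The closest other work is that of Hsu and Lieli (2021), who obtain a functional limit theorem for ROC curves with estimated indices under random sampling. They assume stochastic equicontinuity and refer to Andrews (1994) for its validity with linear scores. The standard justification is that half-spaces form a Vapnik–Chervonenkis (VC) class, and hence a Donsker class by symmetrization and chaining (van der Vaart, 1998, Chapter 19). The quantile must then be inverted in a further step. The recent Bahadur–Kiefer bounds of Ahidar-Coutrix (2026) for directional quantiles also rely on VC entropy.

Our proof needs none of this theory. Rounding the fitted coefficients to multiples of $n^{-2}$ moves every observed score by $O_p(n^{-1})$, which a negligible shift of the threshold absorbs. With high probability, the rounded coefficients lie among polynomially many points, and a binomial-type tail bound covers all of these at once. It then suffices to evaluate the empirical survival functions at four explicit thresholds. No separate consistency proof, rate or expansion for the estimated threshold is needed.

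The individual devices are classical. Combining a grid with an exponential bound goes back to Bahadur (1966), and trapping a quantile by monotonicity to Ghosh (1971). Discretized estimators are due to Le Cam (1960), and Bickel (1975) used grids and monotonicity for regression residuals. A change of direction is also traded for a change of threshold, for bounded observations, by Ahidar-Coutrix (2026). Our treatment of the logistic fit follows the concavity arguments of Hjort (1990) and Hjort and Pollard (1993).

This paper makes three contributions. First, we arrange these devices into a self-contained proof of the Ganguly–Huang theorem, for any number of markers and without assuming a correct risk model. Second, we state the regularity on which the theorem depends, and show that its one listed assumption is not enough by itself. Third, we derive the joint limit of the two stagewise statistics, which the original paper assumes.

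Section 2 sets up the problem and states the results, and Section 3 discusses their scope. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Objective

We observe independent random samples of $n_1$ cases ($D=1$) and $n_0$ controls ($D=0$), with $n=n_0+n_1$. The case-control ratio is fixed up to rounding: $n_d=\pi_dn+O(1)$, where $\pi_0,\pi_1>0$ and $\pi_0+\pi_1=1$. We write $P_d$, $E_d$ and $\mathrm{Cov}_d$ for probability, expectation and covariance in group $d$, and put $E_{cc}=\pi_0E_0+\pi_1E_1$.

Each participant has a full marker vector $X^f$, of which the restricted vector $X^r$ is a subvector. For fixed $t\in(0,1)$, the target is
$$\Delta=ROC_f(t)-ROC_r(t).$$

### 2.2 Definition and estimation of ROC(t)

The following definitions apply to either panel. We write $X\in\mathbb R^m$ for its marker vector, and attach the subscript $f$ or $r$ only when needed.

#### 2.2.1 Logistic working model

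Let $W=(1,X')'$, $p(z)=1/(1+e^{-z})$ and $\dot p=p(1-p)$. As in Ganguly and Huang (2025), the pseudo-true parameter $\theta=(\alpha,\beta')'$ is taken to be the unique solution of
$$E_{cc}[W\{D-p(W'\theta)\}]=0. \tag{1}$$
Let $\hat\theta=(\hat\alpha,\hat\beta')'$ be the maximum likelihood estimator, defined arbitrarily if there is no unique maximizer.

#### 2.2.2 Population ROC curve

For a slope $b$ and a threshold $c$, put $S_d(b,c)=P_d(X'b>c)$. Then
$$u=\inf\{c:S_0(\beta,c)\le t\},\qquad ROC(t)=S_1(\beta,u).$$

#### 2.2.3 Estimation of $ROC_f(t)$ and $ROC_r(t)$

Let $\hat S_d(b,c)$ be the fraction of group $d$ with $X_i'b>c$. The estimators are
$$\hat u=\inf\{c:\hat S_0(\hat\beta,c)\le t\},\qquad \widehat{ROC}(t)=\hat S_1(\hat\beta,\hat u),$$
and $\hat\Delta=\widehat{ROC}_f(t)-\widehat{ROC}_r(t)$.

We impose two assumptions on each panel. The first is the one listed by Ganguly and Huang. The second spells out what their proof and variance formula presuppose, as explained in Section 2.3.

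**Assumption 1 (Smoothness).** Among controls, $X'\beta$ has a continuous distribution function whose derivative $f_0$ at $u$ is positive. In particular, $S_0(\beta,u)=t$.

**Assumption 2 (Regularity).** For $d=0,1$:

(i) $E_d|X|^2<\infty$;

(ii) $S_d$ is differentiable at the single point $(\beta,u)$, that is,
$$S_d(b,c)=S_d(\beta,u)+g_d'(b-\beta)-f_d(c-u)+o(|b-\beta|+|c-u|). \tag{2}$$

The matrix $H=E_{cc}\{WW'\dot p(W'\theta)\}$ is positive definite. Otherwise $W'v=0$ almost surely for some $v\ne0$, and $\theta+v$ would also solve (1). Put $\rho=f_1/f_0$ and $\gamma=g_1-\rho g_0$, and define
$$\psi(X,D)=\Big\{\frac{D}{\pi_1}-\frac{\rho(1-D)}{\pi_0}\Big\}I(X'\beta>u)+(0,\gamma')H^{-1}W\{D-p(W'\theta)\}. \tag{3}$$
Let $\xi_i=\psi(X_i,D_i)-E_{D_i}\psi$ be its value for participant $i$, centered within the group. For panels $j,k\in\{f,r\}$, set
$$\Sigma_{jk}=\frac1n\sum_{d=0}^1\pi_d\,\mathrm{Cov}_d(\psi_j,\psi_k),\qquad \Sigma_f=\Sigma_{ff},\qquad \Sigma_r=\Sigma_{rr}. \tag{4}$$
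The products $n\Sigma_{jk}$ do not depend on $n$. A normal law with variance zero is read as a point mass.

**Asymptotic distribution for one panel**

**Theorem 1.** *Under Assumptions 1 and 2, for $j\in\{f,r\}$,*
$$\widehat{ROC}_j(t)-ROC_j(t)=\frac1n\sum_{i=1}^n\xi_{ji}+o_p(n^{-1/2}). \tag{5}$$
*Consequently, $\sqrt n\{\widehat{ROC}_j(t)-ROC_j(t)\}\xrightarrow{d}N(0,n\Sigma_j)$.*

The proof is in Appendix A.

**Asymptotic distribution of the incremental value**

**Theorem 2.** *Under Assumptions 1 and 2, whether or not the working models are correct, $\hat\Delta$ is asymptotically normal with mean $\Delta$ and variance $\Sigma=\Sigma_f+\Sigma_r-2\Sigma_{fr}$. That is,*
$$\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=n\Sigma.$$

The proof is in Appendix B.

### 2.3 Relation to the original statement

Theorems 1 and 2 are the theorems with the same numbers in Ganguly and Huang (2025), with the implicit hypotheses written out.

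*Moments.* Those authors appeal to standard regularity conditions for the logistic fit, and use its linear expansion without proof. We derive that expansion from Assumption 2(i). If it is instead taken as given, with $H$ finite and a score of finite variance, our proof needs only $E_d|X|<\infty$.

*Derivatives.* Their variance contains both score densities, the gradient of $S_1$ in the slope and the gradient of the control quantile in the slope. These enter through first-order expansions in which slope and threshold move together. Assumption 2(ii) says that these expansions are valid. We require no derivative at any other point, no bound on the densities and no positivity of $f_1$. The condition holds in their Gaussian simulation models, because there $S_d(b,c)=\Phi\{(\mu_d'b-c)/(b'V_db)^{1/2}\}$ with $V_d$ nonsingular and $\beta\ne0$. It cannot simply be omitted: Appendix C gives an example in which Assumptions 1 and 2(i) hold and the conclusion of Theorem 2 fails.

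*Variance.* Their vectors $g$ and $h$ are our $g_1$ and $-\rho g_0$, so $\gamma=g+h$. Formula (4) is their variance, with moments taken within groups, after three slips in their appendices are corrected. The information matrix must be inverted, it must include the intercept, and the ratio $\rho$ must be retained in the control term.

### 2.4 Sequential testing of the incremental value

Fix $\lambda\in(0,1)$. Stage 1 uses the first $[\lambda n_d]$ members of each group, and Stage 2 uses everyone. Let $\hat\Delta_k$ be the estimator at stage $k$, and let $n^{(k)}$ be the sample size there. To test $H_0:\Delta\le\delta_0$, put
$$Z_k=\sqrt{n^{(k)}}\,(\hat\Delta_k-\delta_0)/\hat\sigma_k.$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, that $\Delta=\delta_0$, and that $\hat\sigma_k\xrightarrow{p}\sigma>0$ for $k=1,2$. Then $(Z_1,Z_2)$ converges to a bivariate normal law with zero means, unit variances and correlation $\sqrt\lambda$.*

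This is the canonical null distribution from which the stopping boundaries are computed. The proof is in Appendix B.

## 3 Discussion

Two features of the problem make the proof short. A linear score changes very little when its coefficients are rounded, and both empirical survival functions are monotone in the threshold. Since the tail bound is exponential, the lattice can be made fine enough that the rounding error needs only the crudest estimate.

The logistic model enters only through Lemma 1. The expansion (A.4) holds for any $\sqrt n$-consistent estimator of the slope, so it also applies to other ways of combining markers linearly.

Like the original theorem, our result concerns a fixed $t$, and it does not replace the functional limit theory of Hsu and Lieli (2021). Consistency of a particular kernel estimator of $\sigma$ is a separate question, which we do not address.

# Supplementary Material

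## A Proof of Theorem 1

Fix a panel. Below, "with high probability" means with probability tending to one.

### A.1 The logistic fit

Let $U(\vartheta)=n^{-1}\sum_iW_i\{D_i-p(W_i'\vartheta)\}$ be the gradient of the average log-likelihood. By (1) and Assumption 2(i), $U(\theta)$ has mean $O(n^{-1})$ and variance $O(n^{-1})$. Hence $U(\theta)=O_p(n^{-1/2})$.

**Lemma 1.** $\hat\theta=\theta+H^{-1}U(\theta)+o_p(n^{-1/2})$.

*Proof.* The negative Hessian is $H_n(\vartheta)=n^{-1}\sum_iW_iW_i'\dot p(W_i'\vartheta)$. Since $\dot p$ is 1-Lipschitz with values in $(0,1)$,
$$\sup_{|\vartheta-\theta|\le n^{-1/4}}\|H_n(\vartheta)-H_n(\theta)\|\le\frac1n\sum_i|W_i|^2\min(1,n^{-1/4}|W_i|).$$
The mean of the right side tends to zero by dominated convergence. By the law of large numbers, $H_n(\theta)\to H$ in probability, so $H_n\to H$ in probability uniformly on this ball.

Put $\bar\theta=\theta+H^{-1}U(\theta)$ and fix $\varepsilon>0$. Integrating $H_n$ along segments from $\theta$ gives
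$$\sqrt n\,U(\bar\theta+v/\sqrt n)=-Hv+o_p(1)\qquad\text{uniformly over }|v|=\varepsilon.$$
With high probability, the gradient therefore points strictly inward on the whole sphere of radius $\varepsilon/\sqrt n$ about $\bar\theta$. The maximum over the enclosed ball is then attained at an interior stationary point. Also with high probability, $H_n(\theta)$ is nonsingular, so the $W_i$ span $\mathbb R^{m+1}$ and the log-likelihood is strictly concave. The stationary point is thus $\hat\theta$, and $|\hat\theta-\bar\theta|<\varepsilon/\sqrt n$. ∎

### A.2 Expansion at lattice points

**Lemma 2.** *Let $(b_n,c_n)$ be random points of $n^{-2}\mathbb Z^{m+1}$, depending on the data in any way, with $(b_n,c_n)=(\beta,u)+O_p(n^{-1/2})$. Then, for $d=0,1$,*
$$\hat S_d(b_n,c_n)=\hat S_d(\beta,u)+g_d'(b_n-\beta)-f_d(c_n-u)+o_p(n^{-1/2}).$$

*Proof.* Fix $M,\varepsilon>0$ and a nonrandom $(b,c)$ within $M/\sqrt n$ of $(\beta,u)$. Put
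$$Y=I(X'b>c)-I(X'\beta>u).$$
If $Y\ne0$, then $|X'\beta-u|\le M(1+|X|)/\sqrt n$. So either $|X|>n^{1/4}$ or $|X'\beta-u|\le2Mn^{-1/4}$. Both events have probability $O(n^{-1/4})$, the first by Markov's inequality and the second by (2) with $b=\beta$. Thus $E_dY^2\le Cn^{-1/4}$ for large $n$, with $C$ independent of $(b,c)$.

Let $R(b,c)=\sum_{i:D_i=d}(Y_i-E_dY)$ and $s=\pm n^{-3/8}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $E_de^{sY}\le\exp(sE_dY+s^2E_dY^2)$. By independence,
$$Ee^{sR(b,c)}\le\exp(n_ds^2E_dY^2)\le e^C.$$
Markov's inequality now gives
$$P\{|R(b,c)|>\varepsilon\sqrt n\}\le2\exp(C-\varepsilon n^{1/8}).$$

Only $O(n^{3(m+1)/2})$ lattice points lie within $M/\sqrt n$ of $(\beta,u)$, so the sum of these bounds over all of them tends to zero. As $M$ and $\varepsilon$ are arbitrary, $R(b_n,c_n)=o_p(\sqrt n)$. Dividing by $n_d$,
$$\hat S_d(b_n,c_n)-\hat S_d(\beta,u)=S_d(b_n,c_n)-S_d(\beta,u)+o_p(n^{-1/2}),$$
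and (2) finishes the proof. ∎

### A.3 Completion of the proof

Write $\lfloor\cdot\rfloor_n$ for rounding each coordinate down to a multiple of $n^{-2}$, and let $b=\lfloor\hat\beta\rfloor_n$. Rounding moves each observed score by at most $\eta=\sqrt m\,n^{-2}\sum_i|X_i|=O_p(n^{-1})$. Hence, for all $c$,
$$\hat S_d(b,c+\eta)\le\hat S_d(\hat\beta,c)\le\hat S_d(b,c-\eta). \tag{A.1}$$

Put
$$T_d=\hat S_d(\beta,u)-S_d(\beta,u)+g_d'(\hat\beta-\beta),$$
which is $O_p(n^{-1/2})$ by Lemma 1 and the binomial variance. Fix $\varepsilon>0$, and consider the four thresholds
$$c_k=\big\lfloor u+T_0/f_0+k\varepsilon/\sqrt n\big\rfloor_n,\qquad k=\pm1,\pm2.$$
Lemma 2 applies at each $(b,c_k)$ and gives
$$\hat S_0(b,c_k)=t-kf_0\varepsilon/\sqrt n+o_p(n^{-1/2}), \tag{A.2}$$
$$\hat S_1(b,c_k)=ROC(t)+T_1-\rho T_0-kf_1\varepsilon/\sqrt n+o_p(n^{-1/2}). \tag{A.3}$$

Since $f_0>0$, (A.1) and (A.2) show that, with high probability,
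$$\hat S_0(\hat\beta,c_1+\eta)\le\hat S_0(b,c_1)<t<\hat S_0(b,c_{-1})\le\hat S_0(\hat\beta,c_{-1}-\eta).$$
Therefore $c_{-1}-\eta\le\hat u\le c_1+\eta$. With high probability, the gaps $c_2-c_1$ and $c_{-1}-c_{-2}$ exceed $2\eta$. A second use of (A.1) then gives
$$\hat S_1(b,c_2)\le\hat S_1(\hat\beta,\hat u)\le\hat S_1(b,c_{-2}).$$
By (A.3), both ends are within $2f_1\varepsilon/\sqrt n+o_p(n^{-1/2})$ of $ROC(t)+T_1-\rho T_0$. Since $\varepsilon$ is arbitrary,
$$\widehat{ROC}(t)-ROC(t)=\{\hat S_1(\beta,u)-ROC(t)\}-\rho\{\hat S_0(\beta,u)-t\}+\gamma'(\hat\beta-\beta)+o_p(n^{-1/2}). \tag{A.4}$$

Substituting Lemma 1, and using $n_d=\pi_dn+O(1)$ and $EU(\theta)=O(n^{-1})$, gives (5). The $\xi_i$ are independent and centered, with finite variance and a common distribution within each group. The central limit theorem, applied to the two groups, yields the normal limit. ∎

## B Proof of Theorem 2 and Corollary 1

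Subtracting the two instances of (5),
$$\sqrt n(\hat\Delta-\Delta)=\frac1{\sqrt n}\sum_{i=1}^n(\xi_{fi}-\xi_{ri})+o_p(1). \tag{B.1}$$
The sums over cases and over controls are independent sums of centered i.i.d. variables with finite variance. The limit is therefore centered normal with variance
$$\sum_{d=0}^1\pi_d\,\mathrm{Var}_d(\psi_f-\psi_r)=n(\Sigma_f+\Sigma_r-2\Sigma_{fr}).$$
This proves Theorem 2. ∎

For Corollary 1, apply (B.1) at each stage. Let $A$ and $B$ be the sums of $\xi_{fi}-\xi_{ri}$ over the Stage 1 participants and over the remaining participants. They are independent, and $A/\sqrt n$ and $B/\sqrt n$ have centered normal limits with variances $\lambda\sigma^2$ and $(1-\lambda)\sigma^2$. The claim follows from
$$Z_1=\frac{A}{\sigma\sqrt{\lambda n}}+o_p(1),\qquad Z_2=\frac{A+B}{\sigma\sqrt n}+o_p(1).\qquad ∎$$

## C Assumption 1 alone does not suffice

This example is not used in the proofs above. Take $t=1/2$, $X^f=(X_1,X_2)'$ and $X^r=X_1$, with the two markers independent within each group. Among controls, both are $N(0,1)$. Among cases, $X_1$ is uniform on $(0,1)$ and $X_2$ is $N(1,1)$.

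For each panel, the expected log-likelihood is strictly concave and tends to $-\infty$ along every ray, so (1) has a unique solution. In the restricted model, (1) gives
$$\mathrm{Cov}_{cc}\{X_1,p(W'\theta)\}=\mathrm{Cov}_{cc}(X_1,D)>0,$$
so the slope is positive. In the full model, the coefficient of $X_2$ is nonzero, since otherwise its equation in (1) would read $\pi_1E_1\{1-p(W'\theta)\}=0$. Both control scores are thus nondegenerate normal variables, and Assumptions 1 and 2(i) hold.

For the full panel, $S_d(b,c)=E_d\Phi\{(b_1X_1+b_2d-c)/|b_2|\}$ is differentiable wherever $b_2\ne0$. By Theorem 1, $\sqrt n\{\widehat{ROC}_f(t)-ROC_f(t)\}$ has a centered normal limit.

For the restricted panel, $u=0$ and $ROC_r(t)=1$. By Lemma 1, the fitted slope is positive with high probability. In that event, $1-\widehat{ROC}_r(t)$ is the fraction of cases with $X_1\le\hat q$, where $\hat q$ is the sample median of $X_1$ among controls. As for any median of a normal sample, $\sqrt n\,\hat q$ converges to a nondegenerate centered normal variable $G$. Given the controls, and when $\hat q<1$, the fraction has mean $\max(\hat q,0)$ and variance at most $|\hat q|/n_1=o_p(n^{-1})$. Hence
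$$\sqrt n\{ROC_r(t)-\widehat{ROC}_r(t)\}\xrightarrow{d}\max(G,0).$$

The two terms that make up $\sqrt n(\hat\Delta-\Delta)$ are jointly tight. Every subsequential limit law of their sum therefore has mean $E\max(G,0)>0$, and none is a centered normal law. ∎
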